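\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\grd}{\mathit{grd}}
\newcommand{\com}{\mathit{com}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\upr}{\mathit{upr}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\GF}{\mathcal{GF}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\gen}{\langle\Pp\rangle}
\newcommand{\three}{\mathbf{3}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\hf}{\tfrac12}
\newcommand{\up}{{\uparrow}}
\newcommand{\res}[2]{{#1}{\downarrow}_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
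\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Recovering Dung's Semantics from Principles:\\
SCC-Recursiveness and the Irrelevance of Idle Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dung's grounded, complete, preferred and stable semantics are SCC-recursive, both for argumentation frameworks (AFs) and for frameworks with collective attacks (SETAFs). We prove a converse for finite frameworks. We consider semantics that select complete extensions and obey one further principle: an attack is irrelevant if deleting it leaves the complete labellings unchanged. Dung's semantics obey this principle, as do the semi-stable, ideal and eager semantics. We determine all such semantics that are SCC-recursive and always yield an extension. They are grounded semantics, complete semantics, and a family indexed by sets of ``prime'' partial orders, whose least member is preferred semantics. Among them, only grounded and preferred semantics are I-maximal. If existence of extensions is weakened to a form of directionality for sinks, the only additional solutions are stable semantics and some degenerate semantics that already fail on two arguments. It follows that our principles imply modularization, and that an AF semantics satisfying them has exactly one generalization to SETAFs that satisfies them too.
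\end{abstract}

\section{Introduction}

Dung \cite{Dung95} introduced abstract argumentation frameworks (AFs) together with four ways to evaluate them: the grounded, complete, preferred and stable semantics. Many more semantics have been proposed since, and they are commonly compared by means of \emph{principles} \cite{BG07,TV17}. Such an analysis usually takes a list of semantics and records which principles each of them satisfies. It does not say whether other semantics with the same properties remain to be found. For this one needs representation and impossibility theorems, which van der Torre and Vesic \cite{TV17} name as a goal of the approach.

In this paper we prove such a theorem for \emph{SCC-recursiveness}, the principle that allows a framework to be evaluated one strongly connected component (SCC) at a time. Baroni, Giacomin and Guida \cite{BGG05} showed that Dung's four semantics satisfy it. Dvo\v{r}\'ak, K\"onig, Ulbricht and Woltran \cite{DKUW22,DKUW24} extended this result to frameworks with collective attacks (SETAFs) \cite{NP06}. Later proposals for selecting among the complete extensions, such as the semi-stable, ideal and eager semantics, are not SCC-recursive (see \cite{TV17}). Could a better choice have avoided this?

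SCC-recursiveness alone cannot give an answer, since it leaves the treatment of a single SCC arbitrary. Our starting point is the observation of Dvo\v{r}\'ak et al.\ that the step from one SCC to the next can be expressed by their \emph{reduct}. The complete extensions of the reduct by a complete extension $E$ simply describe the complete extensions containing $E$. The SCCs, in contrast, may depend on attacks that have no effect on any complete labelling. We call an attack \emph{idle} if deleting it leaves the complete labellings unchanged, and we require that deleting it also leaves the extensions unchanged. All seven semantics mentioned so far meet this requirement. It lets us decompose the same set of labellings in different orders, and the need to get the same result each time is very restrictive.

Our main result is a complete classification, valid for finite AFs and for finite SETAFs. The paper is organized as follows.
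\begin{itemize}
\item After recalling the background in Section~\ref{sec:background}, we state the classification in Section~\ref{sec:principles}. It lists all semantics that select complete extensions, are SCC-recursive, ignore idle attacks, and do not lose an extension when an argument that attacks nothing is added. The last condition is redundant if extensions always exist.
\item In Section~\ref{sec:rules} we show that such a semantics sees only the abstract partial order of the complete labellings and, possibly, which of them are stable.
\item In Section~\ref{sec:classify} we solve the resulting problem on partial orders. Besides the classical solutions, we find a continuum of semantics between preferred and complete, governed by a theorem of Jordan--H\"older type.
\item In Section~\ref{sec:consequences} we characterize each of Dung's four semantics. We also derive modularization, uniqueness of the generalization to SETAFs, and a computational consequence.
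\end{itemize}

\section{Background}\label{sec:background}

A SETAF is a pair $F=(A,R)$ with $A$ finite and $R\subseteq(2^A\setminus\{\emptyset\})\times A$. An attack $(T,h)$ has \emph{tail} $T$ and \emph{head} $h$. An AF is a SETAF whose tails are singletons, and we then write $(t,h)$ for $(\{t\},h)$. For $E\subseteq A$ let $E^+$ be the set of heads of attacks with tail contained in $E$.

A \emph{labelling} is a map from $A$ to $\three=\{0,\hf,1\}$; the values stand for out, undecided and in. The \emph{information order} $\sqsubseteq$ is given pointwise by $\hf\sqsubset0$ and $\hf\sqsubset1$. Monotonicity of maps on labellings always refers to $\sqsubseteq$, whereas $\min$ and $\max$ refer to the numerical order. Two labellings \emph{clash} if some argument has label $0$ in one and $1$ in the other. The operator
\[
\Gamma_F(\lambda)(a)=1-\max_{(T,a)\in R}\ \min_{t\in T}\lambda(t)
\qquad(\max\emptyset=0,\ \min\emptyset=1)
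\]
is monotone. Its fixed points are the \emph{complete labellings}, and $\Com(F)$ denotes the set of them, ordered by $\sqsubseteq$.

The complete extensions $\com(F)$ are the sets $\lambda^{-1}(1)$ for $\lambda\in\Com(F)$, and this correspondence turns $\sqsubseteq$ into $\subseteq$ \cite{Cam06,FB19}. We identify a complete extension with its labelling. The semantics $\grd$, $\pref$ and $\stb$ select the least, the maximal, and the two-valued complete labellings, respectively.

\begin{example}\label{ex:running}
Consider the AFs
\[
F_0:\ a\leftrightarrow b\leftrightarrow c\leftrightarrow d,\qquad
F_1:\ a\leftrightarrow b\rightarrow c\leftrightarrow d,\qquad
F_2:\ a\leftrightarrow b\leftarrow c\leftrightarrow d .
\]
All three have the same complete labellings, with extensions $\emptyset$, $\{a\}$, $\{d\}$, $\{a,c\}$, $\{a,d\}$ and $\{b,d\}$.
\end{example}

We take the following notions from \cite{DKUW22}. The SCCs of $F$ are those of the graph with an edge $(t,h)$ whenever $t\in T$ and $(T,h)\in R$. A set $U\subseteq A$ is \emph{uninfluenced} if every attack with head in $U$ has its tail in $U$. These attacks form the framework $\res FU$ on $U$. The \emph{reduct} $F^E$ has the arguments $A'=A\setminus(E\cup E^+)$. Its attacks are the pairs $(T\setminus E,h)$ with $(T,h)\in R$, $h\in A'$ and $T\cap E^+=\emptyset$. The modularization theorem of \cite{DKUW22} states that for $E\in\com(F)$,
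\begin{equation}\label{eq:reduct}
E'\mapsto E\cup E'\ \text{ maps }\com(F^E)\text{ bijectively onto }\{D\in\com(F)\mid D\supseteq E\}.
\end{equation}

Throughout, we fix either the class of all AFs or the class of all SETAFs, and ``framework'' means a member of this class. A \emph{semantics} $\sigma$ assigns a set $\sigma(F)\subseteq2^A$ to every framework and is invariant under renaming of arguments. Intersections of semantics are taken framework by framework. A semantics is \emph{universally defined} if $\sigma(F)$ is never empty, and \emph{I-maximal} if no extension properly contains another. It satisfies \emph{naivety} if all extensions are maximal conflict-free sets. It satisfies \emph{modularization} \cite{BBU20,DKUW22} if $E\in\sigma(F)$ and $E'\in\sigma(F^E)$ imply $E\cup E'\in\sigma(F)$.

\section{Principles and Their Solutions}\label{sec:principles}

\subsection{The Principles}

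When an SCC is evaluated, one has to remember which attacks on it involve undecided arguments from earlier SCCs. We record this with a symbol $*$. An \emph{open framework} is defined like a framework, except that $*$ may occur in tails. An attack $(T\cup\{*\},h)$ is omitted if $(T,h)$ is present. The symbol $*$ is not an argument and always has label $\hf$. With this convention, complete labellings and extensions are defined as before. The symbol is ignored when forming SCCs and uninfluenced sets.

\begin{definition}[SCC-recursiveness]
Let $F=(A,R)$ be an open framework, $S$ an SCC, $E\subseteq A$, and $D=(E\setminus S)^+$. The \emph{local framework} $F[S,E]$ has the arguments $S\setminus D$. For each $(T,h)\in R$ with $h\in S\setminus D$ and $T\cap D=\emptyset$, it has the attack $(T\cap S,h)$ if $T\setminus S\subseteq E$, and the attack $((T\cap S)\cup\{*\},h)$ otherwise.

A semantics is \emph{SCC-recursive} if it extends to a function $\GF$ on open frameworks, with $\GF(F)\subseteq 2^A$, such that for all $F$ and $E\subseteq A$
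\begin{equation}\label{eq:scc}
E\in\GF(F)\iff E\cap S\in\GF(F[S,E])\text{ for every SCC $S$ of }F.
\end{equation}
\end{definition}

If $F$ is strongly connected, then $F[A,E]=F$ and \eqref{eq:scc} is void; these values of $\GF$ form the base function. The empty framework has the extension $\emptyset$. For AFs this is the definition of \cite{BGG05}, whose parameter $C$ is the set of arguments not attacked by $\{*\}$. For SETAFs, the remaining attacks that contain $*$ are the \emph{mitigated} attacks of \cite{DKUW22}.\footnote{In our formulation an attack stays mitigated in nested calls, whereas the recursion displayed in \cite{DKUW22} recomputes the mitigated attacks at each level. The ``only if'' direction of Theorem~\ref{thm:main} uses only the outermost call and holds under either reading.}

\begin{definition}
We consider the following principles for a semantics $\sigma$.
\begin{itemize}
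\item[(P1)] \emph{Admissibility and reinstatement}: $\sigma(F)\subseteq\com(F)$ for all $F$.
\item[(P2)] \emph{SCC-recursiveness}.
\item[(P3)] \emph{Irrelevance of idle attacks}: if $F'$ arises from $F$ by deleting one attack and $\Com(F')=\Com(F)$, then $\sigma(F')=\sigma(F)$.
\item[(P4)] \emph{Sink directionality}: if $a\in A$ occurs in no tail and $E\in\sigma(\res F{A\setminus\{a\}})$, then $E$ or $E\cup\{a\}$ is in $\sigma(F)$.
\end{itemize}
\end{definition}

Principle (P3) is a version, for single attacks, of the familiar demand that logically equivalent premises have the same consequences \cite{KLM90}. It holds for every semantics that is defined in terms of the set of complete labellings. Principle (P4) is a fragment of directionality that stable semantics still satisfies.

\begin{example}
In $F_0$ from Example~\ref{ex:running}, each of the attacks $(c,b)$ and $(b,c)$ is idle. Hence (P3) gives $\sigma(F_1)=\sigma(F_2)$. Yet (P2) evaluates $\{a,b\}$ before $\{c,d\}$ in $F_1$, and after it in $F_2$.
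\end{example}

None of (P1)--(P3) follows from the other two, even for universally defined semantics. The semantics with constant value $\{\emptyset\}$ violates only (P1). Ideal semantics violates only (P2). The base function that is preferred on SCCs with at most two arguments and grounded on larger ones violates only (P3), as $F_0$ and $F_1$ show.

\subsection{Domains and Projections}

Two elements of a partial order are \emph{compatible}, written $x\sim y$, if they have a common upper bound. We write $\up x$ for $\{y\mid y\ge x\}$.

\begin{definition}
A \emph{domain} is a finite partial order $X$ in which every set of pairwise compatible elements has a join. In particular, $X$ has a least element $\bot$. A \emph{contraction} is a map $t:X\to X$ such that for all $x,y$
\[
tx\le x,\qquad t(x\vee y)=tx\vee ty\ \text{ if }x\sim y,\qquad tx\sim y\iff x\sim ty .
\]
Its \emph{kernel} is $\ker t=t^{-1}(\bot)$. A \emph{projection} is an idempotent contraction.
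\end{definition}

Our domains are the finite coherent domains of Plotkin \cite{Plo78}. Contractions are monotone, and we use the following immediate facts freely.
\begin{itemize}
\item[(D1)] An element is compatible with $\bigvee Y$ iff it is compatible with each $y\in Y$.
\item[(D2)] A subset of $X$ that has a least element and is closed under existing binary joins is a domain, with the inherited compatibility and binary joins. This covers $\up x$, kernels, and the image and the fibres of a projection. A contraction restricts to every such subset that it maps into itself, for instance to the kernel of any contraction.
\item[(D3)] Each element in the image of a contraction is compatible with each element of its kernel.
\item[(D4)] An idempotent map $\kappa$ with the first two properties of a contraction is a projection iff $\kappa x\sim\kappa y$ implies $x\sim\kappa y$. Hence, if $\kappa$ is a projection on $X$ and $\pi$ is a projection on $\kappa X$, then $\pi\kappa$ is a projection on $X$.
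\end{itemize}

Let $f:\three^A\to\three^A$ be monotone, and let $\Fix f$ be its set of fixed points. Call $z$ \emph{sound} if $z\sqsubseteq f(z)$. Iterating $f$ on a sound $z$ gives the least fixed point $\overline z$ above $z$. The pointwise join of sound labellings that do not clash is sound. Therefore $\Fix f$ is a domain. Two fixed points are compatible iff they do not clash, and joins are obtained by applying $z\mapsto\overline z$ to pointwise joins. In particular, $\Com(F)$ is a domain. Projections are the counterpart of uninfluenced sets.

\begin{lemma}\label{lem:split}
Let $U$ be uninfluenced in an open framework $F$. There is a projection $\kappa$ on $\Com(F)$ such that $(\kappa\lambda)|_U=\lambda|_U$ for all $\lambda$, and restriction to $U$ is an isomorphism from the image of $\kappa$ onto $\Com(\res FU)$.
\end{lemma}

\begin{proof}
Restriction to $U$ commutes with $\Gamma$, hence with $z\mapsto\overline z$ and with joins. For $\mu\in\Com(\res FU)$, let $\mu^\circ$ extend $\mu$ by the value $\hf$. It is sound, and $\overline{\mu^\circ}$ is the least complete labelling with restriction $\mu$. It depends monotonically on $\mu$. Put $\kappa\lambda=\overline{(\lambda|_U)^\circ}$. Then $\kappa$ is monotone and idempotent, $\kappa\lambda\sqsubseteq\lambda$, and the claims on restriction hold.

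If $\lambda\sim\lambda'$, then $\kappa\lambda\vee\kappa\lambda'$ and $\lambda\vee\lambda'$ have the same restriction. So $\kappa(\lambda\vee\lambda')\sqsubseteq\kappa\lambda\vee\kappa\lambda'$, and monotonicity gives equality. Finally, let $\kappa\lambda\sim\kappa\lambda'$. Then $\lambda$ and $(\lambda'|_U)^\circ$ do not clash, so some fixed point lies above both. Thus $\lambda\sim\kappa\lambda'$, and (D4) applies.
\end{proof}

\subsection{The Classification}

\begin{definition}[Primes]
An element of a domain is \emph{central} if it is compatible with all elements. A domain is \emph{centreless} if only $\bot$ is central. It is \emph{prime} if it is centreless, has more than one element, and its only contractions are the identity and the constant map $\bot$.

Let $\Pp$ be a set of primes, taken up to isomorphism. By $\gen$ we denote the least class that contains the one-element domains and every domain having a projection with image in $\Pp$ and kernel in $\gen$. We define
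\[
\pref_\Pp(F)=\{\lambda\in\Com(F)\mid\up\lambda\in\gen\}.
\]
\end{definition}

By \eqref{eq:reduct}, a complete extension $E$ is in $\pref_\Pp(F)$ iff $\Com(F^E)\in\gen$. Intuitively, $\Pp$ lists the kinds of dilemma that an extension may leave unresolved. We have $\pref=\pref_\emptyset\subseteq\pref_\Pp\subseteq\com$.

\begin{example}\label{ex:primes}
Let $V_n$ consist of $\bot$ and $n$ pairwise incomparable elements above it. For $n\ge2$ it is prime. Indeed, if a contraction had $tx=x\neq\bot$ and $ty=\bot\neq y$, then $x\sim ty$ but $tx\not\sim y$. The chain $V_1$, which we write as $\two=\{0<1\}$, is not centreless and lies in no class $\gen$.

The AF $M$ given by $a\leftrightarrow b$ has $\Com(M)\cong V_2$. Adding the attack $(b,b)$ gives an AF $M'$ with $\Com(M')\cong\two$. For $\Pp=\{V_2\}$ we get $\pref_\Pp(M)=\{\emptyset,\{a\},\{b\}\}$ and $\pref_\Pp(M')=\{\{a\}\}$.
\end{example}

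Let $\upr(F)=\pref(F)$ if $F$ has exactly one preferred extension, and $\upr(F)=\emptyset$ otherwise. We can now state our main result.

\begin{theorem}[Classification]\label{thm:main}
A semantics for finite AFs, or for finite SETAFs, satisfies (P1)--(P4) if and only if it is one of the following, where $\Pp$ is a set of primes:
\begin{enumerate}
\item $\grd$, $\com$, or $\pref_\Pp$;
\item $\stb$;
\item $\grd\cap\pref_\Pp$, $\grd\cap\stb$, $\upr$, or $\upr\cap\stb$.
\end{enumerate}
The universally defined semantics satisfying (P1)--(P3) are exactly those in item~1. Different sets $\Pp$ give different semantics $\pref_\Pp$.
\end{theorem}

The semantics in item~3 are degenerate. Each of them has no extension on $M$ or on $M'$, although both AFs have a stable extension.

\section{From Principles to Selection Rules}\label{sec:rules}

In this section we translate the principles into a condition on domains.

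\begin{definition}[Selection rule]
A \emph{selection rule} $s$ assigns a subset $s(X)\subseteq X$ to each domain $X$. It is invariant under isomorphisms, satisfies $s(X)=X$ if $|X|=1$, and for every projection $\kappa$ on $X$ and every $x\in X$ it satisfies
\begin{equation}\label{eq:rule}
x\in s(X)\iff\kappa x\in s(\kappa X)\ \text{ and }\ x\in s(\kappa^{-1}(\kappa x)).
\end{equation}
It induces the semantics $\sigma_s(F)=s(\Com(F))$.
\end{definition}

We start with the easier direction. For Dung's semantics it recovers results of \cite{BGG05,DKUW22}, and the argument is the usual splitting of a fixed point equation (cf.\ \cite{VGD06}).

\begin{proposition}\label{prop:sufficient}
For every selection rule $s$, both $\sigma_s$ and $\sigma_s\cap\stb$ satisfy (P1)--(P4).
\end{proposition}

\begin{proof}
(P1) and (P3) are clear. Adding an argument that occurs in no tail induces an isomorphism of complete labellings that preserves two-valuedness. This gives (P4).

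For (P2) put $\GF(F)=s(\Com(F))$ for open $F$. We prove \eqref{eq:scc} by induction on the number of SCCs, the empty framework being trivial. Choose an SCC $S$ such that $U=A\setminus S$ is uninfluenced. By induction, the conditions for the other SCCs together say that $E\cap U\in\GF(\res FU)$. So both sides of \eqref{eq:scc} imply that $E\cap U$ is complete in $\res FU$. We assume this and call its labelling $\mu$.

Substitute $\mu$ into the fixed point equations of $S$. The arguments in $D=(E\cap U)^+$ have value $0$, so tails meeting $D$ can be dropped. In any other tail $T$, the part $T\setminus S$ has minimum $1$ if it is contained in $E$, and $\hf$ otherwise. What remains are the equations of $F[S,E]$. Thus the complete labellings extending $\mu$ form a domain isomorphic to $\Com(F[S,E])$, and $E$ is complete iff $E\cap S$ is complete in $F[S,E]$. Now \eqref{eq:scc} follows from Lemma~\ref{lem:split} and \eqref{eq:rule}.

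A labelling extending $\mu$ is two-valued iff both $\mu$ and the local labelling are. Hence the same proof works for $\sigma_s\cap\stb$.
\end{proof}

\subsection{Exchanging Uninfluenced Parts}

For the converse, we call a labelling \emph{selected} if it belongs to $\sigma(F)$. From (P2) we need only that the empty framework has an extension, together with the next lemma.

\begin{lemma}\label{lem:exchange}
Let $\sigma$ satisfy (P1) and (P2). Let $U$ be uninfluenced in $F=(A,R)$, and let $\lambda\in\sigma(F)$.
\begin{enumerate}
\item \emph{(Restriction)} We have $\lambda|_U\in\sigma(\res FU)$.
\item \emph{(Exchange)} Let $U'$ be uninfluenced in $F'=(A',R')$, where $A'\setminus U'=A\setminus U=:W$, and let $F$ and $F'$ have the same attacks with head in $W$. Let $\lambda'\in\Com(F')$ agree with $\lambda$ on $W$ and on the tails of these attacks. If $\lambda'|_{U'}\in\sigma(\res{F'}{U'})$, then $\lambda'\in\sigma(F')$.
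\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be an SCC, and let $t\notin S$ occur in an attack on $S$. No tail of an attack on $t$ meets $S$, so $t\in(E\setminus S)^+$ iff $t\in E^+$. For complete $E$, the local framework $F[S,E]$ is therefore determined by the attacks on $S$ and the labels in their tails. The SCCs of $F$ are those of $\res FU$ and those inside $W$, and the latter are determined by the attacks on $W$. Both claims now follow from \eqref{eq:scc}.
\end{proof}

For a labelling $\mu$ of a set $U$, let $K_\mu$ be the following AF on $U$ and a fresh argument $r$. The argument $r$ attacks the arguments labelled $0$, and each argument labelled $\hf$ attacks itself. The only complete labelling of $K_\mu$ is $\mu$, extended by $r\mapsto1$.

\begin{lemma}\label{lem:universal}
A universally defined semantics with (P1) and (P2) satisfies (P4).
\end{lemma}

\begin{proof}
Let $a$ occur in no tail of $F$, let $U=A\setminus\{a\}$, and let $\mu\in\sigma(\res FU)$. Replace $\res FU$ by $K_\mu$, keeping the attacks on $a$. The result has only one complete labelling, which must be selected. By exchange, the complete labelling of $F$ that extends $\mu$ is selected.
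\end{proof}

For the rest of this section, $\sigma$ satisfies (P1)--(P4). We call $\sigma$ \emph{tolerant} if the AF consisting of one self-attacking argument has an extension.

\begin{lemma}\label{lem:tolerant}
If $\sigma$ is not tolerant, then $\sigma\subseteq\stb$.
\end{lemma}

\begin{proof}
Suppose $\lambda\in\sigma(F)$ and $\lambda(a)=\hf$. Add an argument $b$ attacked by $a$. Then add arguments $c$ and $d$, each attacked by $a$ and by $b$. Call the result $G$. By (P4), $\lambda$ extends to some $\nu\in\sigma(G)$, and $\nu$ labels $b,c,d$ with $\hf$.

In every complete labelling of $G$, the arguments $c$ and $d$ have label $\hf$ if $a$ does, and label $0$ otherwise. Adding the attack $(c,c)$ does not change this, so $\nu$ remains selected by (P3). In this framework $c$ attacks only itself and has exactly two other attackers, and $\nu$ leaves all three undecided.

Now add to $G$ an argument $w$ attacked by $c$, by $d$, and by itself. Exchange with a renamed copy of the framework just considered shows that $\nu$, extended by $w\mapsto\hf$, is selected. Since $c$ and $d$ never have label $1$, the argument $w$ always has label $\hf$. By (P3) we may delete $(c,w)$ and then $(d,w)$. Restriction to $\{w\}$ shows that $\sigma$ is tolerant.
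\end{proof}

If $\sigma$ is tolerant, we call every labelling and every label \emph{eligible}. Otherwise, only two-valued labellings and the labels $0,1$ are eligible. In both cases all selected labellings are eligible.

\subsection{Implementing Monotone Maps}

Fix a set $A$ and an eligible labelling $\lambda$ of $A$. A \emph{circuit} over $A$ is a sequence of fresh arguments, called \emph{gates}, together with attacks on them that have singleton tails. Each gate is of one of three types.
\begin{itemize}
\item[(G1)] Its attackers, if any, are members of $A$ or earlier gates.
\item[(G2)] It is attacked only by itself. This type is allowed only if $\sigma$ is tolerant.
\item[(G3)] It is attacked by itself and by one earlier gate, which has value $1$ on input $\lambda$. This type is allowed only if $\sigma$ is not tolerant.
\end{itemize}
Here the \emph{values} on an input $z\in\three^A$ are the unique solution of the fixed point equations of the gates. Type (G1) computes $1-\max$ of its attackers. Type (G2) has value $\hf$. Type (G3) has value $0$ if its other attacker has value $1$, and $\hf$ otherwise. We write $\hat z$ for $z$ extended by these values. The map $z\mapsto\hat z$ is monotone, and $\hat\lambda$ is eligible.

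The first part of the next lemma adapts the normal forms of Kleene's three-valued logic \cite{Muk86}.

\begin{lemma}\label{lem:circuit}
\begin{enumerate}
\item Every monotone $g:\three^A\to\three$ with $g(\lambda)$ eligible is computed by a gate of some circuit.
\item Let $F$ contain the arguments $A$, and let $\nu\in\Com(F)$ extend $\lambda$. Then $\nu\in\sigma(F)$ iff, after a circuit is added to $F$, the extension of $\nu$ by the gate values is selected.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Gates of type (G1) express $\min$, $\max$ and $v\mapsto1-v$. So for each $y\in\three^A$ we can compute
\[
\chi_y(z)=\min\bigl(\{z(a)\mid y(a)=1\}\cup\{1-z(a)\mid y(a)=0\}\bigr).
\]
This value is $1$ iff $y\sqsubseteq z$, and $0$ iff $y$ and $z$ clash. Let $w$ be a gate of type (G2) if $\sigma$ is tolerant, and otherwise a gate of type (G3) attacked by $\chi_\lambda$. In either case $g(z)=\hf$ implies $w(z)=\hf$. We claim that
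\[
g(z)=\max\Bigl(\max_{g(y)=1}\chi_y(z),\ \min\bigl(w(z),\ \min_{g(y)=0}(1-\chi_y(z))\bigr)\Bigr).
\]
If $g(z)=1$, take $y=z$ in the first term. If $g(z)=0$, then $y=z$ makes the second term $0$. The first term is $0$ too, since by monotonicity every $y$ with $g(y)=1$ clashes with $z$. If $g(z)=\hf$, then no $y$ with $g(y)\ne\hf$ lies below $z$. So the first term is at most $\hf$ and the second equals $\hf$.

2) One direction is restriction. For the other we add one gate at a time. Type (G1) is covered by (P4), and type (G2) by exchange and tolerance. For type (G3), consider the AF $u\to w$. Its only complete labelling is selected by (P4), and it remains selected by (P3) when $(w,w)$ is added. Exchange with this AF proves the claim.
\end{proof}

\begin{definition}
Let $f:\three^A\to\three^A$ be monotone with $f(\lambda)=\lambda$. An \emph{implementation} of $f$ is a framework $F$ that consists of $A$, a circuit over $A$, and attacks on members of $A$, such that $\Gamma_F(\hat z)|_A=f(z)$ for all $z\in\three^A$.
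\end{definition}

For an implementation, $z\mapsto\hat z$ is an isomorphism from $\Fix f$ onto $\Com(F)$. Write $f_a$ for the coordinate of $f$ at $a$. Every $f$ as above is implemented by an AF: attack each $a$ by a gate computing $1-f_a$. A framework $F$ implements $\Gamma_F$ with the empty circuit.

\begin{lemma}\label{lem:rewire}
Whether $\hat\lambda$ is selected does not depend on the implementation of $f$. If it is selected, we say that \emph{$f$ selects $\lambda$}. Moreover, let $g$ be monotone with $\Fix g=\Fix f$. Suppose that $g$ differs from $f$ in at most one coordinate $a$, and that $g_a\le f_a$ numerically. Then $f$ selects $\lambda$ iff $g$ does.
\end{lemma}

\begin{proof}
Take any implementation of $f$, and any $g$ and $a$ as stated. Add a fresh circuit with a gate computing $1-g_a$. By Lemma~\ref{lem:circuit}, this does not affect selection. Next let this gate attack $a$, and then delete the older attacks on $a$ one at a time. Since $g_a\le f_a$, the framework implements $g$ after each of these changes. The gates stay the same and $\Fix g=\Fix f$, so the complete labellings never change. By (P3), selection is not affected.

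Carry this out with $g=f$ for every $a\in A$ in turn. Afterwards the original gates occur only in attacks on each other, and Lemma~\ref{lem:circuit} allows us to remove them. The resulting framework does not depend on the implementation we started from. This proves the first claim, and the second follows from the first paragraph.
\end{proof}

Principle (P3) concerns one attack at a time. We now show that it allows us to replace the entire operator.

\begin{proposition}\label{prop:fix}
Whether $f$ selects $\lambda$ depends only on $\Fix f$ and $\lambda$.
\end{proposition}

\begin{proof}
We first compare monotone maps $f,g$ with the same fixed points such that $f(z)\sqsubseteq g(z)$ for all $z$. For an upward closed set $V\subseteq\three^A$, let $f^V$ agree with $g$ on $V$ and with $f$ elsewhere. This map is monotone and has the same fixed points. Start with $V=\emptyset$ if $\sigma$ is tolerant, and with $V=\{\lambda\}$ otherwise. In both cases $f^V=f$. We can reach $V=\three^A$ through upward closed sets by adding one point at a time.

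Consider a step $V'=V\cup\{z_0\}$. If $z_0\in\Fix f$, then $f^{V'}=f^V$. Otherwise, take a fresh argument $m$ and define a monotone map $h^V$ on labellings $(z,v)$ of $A\cup\{m\}$ by
\[
h^V(z,v)|_A=\begin{cases}g(z)&\text{if }v=1,\\ f(z)&\text{otherwise,}\end{cases}
\qquad
h^V(z,v)(m)=\begin{cases}1&\text{if }z\in V,\\ \hf&\text{otherwise.}\end{cases}
\]
Since $z_0\notin\Fix f$, the maps $h^V$ and $h^{V'}$ have the same fixed points. The one extending $\lambda$ is eligible by our choice of the initial $V$. The two maps differ only at $m$, where they are numerically comparable, so Lemma~\ref{lem:rewire} applies to them. Implement $h^V$ so that the circuit attacking $m$ reads only $A$. If we count $m$ as a gate, this framework also implements $f^V$. The same holds for $V'$. Hence $f^V$ selects $\lambda$ iff $f^{V'}$ does. Altogether, $f$ selects $\lambda$ iff $g$ does.

Now let $f$ be arbitrary. For $z\in\three^A$, let $z^-$ be the pointwise join of all sound labellings below $z$, which is sound. Define monotone maps by
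\[
f'(z)=f(z^-),\qquad f''(z)=\overline{z^-},\qquad
\rho(z)=\bigvee\{x\in\Fix f\mid x\sqsubseteq z\},
\]
where the last join is taken in $\Fix f$. Pointwise, $f\sqsupseteq f'\sqsubseteq f''\sqsupseteq\rho$. All three new maps fix the members of $\Fix f$. The maps $f''$ and $\rho$ have no other fixed points, as their values lie in $\Fix f$. If $z=f(z^-)$, then $z\sqsubseteq f(z)$, so $z^-=z$ and $z\in\Fix f$. Thus all four maps have the same fixed points. By the first part, $f$ selects $\lambda$ iff $\rho$ does, and $\rho$ depends only on $\Fix f$.
\end{proof}

\begin{proposition}\label{prop:iso}
Let $\varphi:\Com(F)\to\Com(F')$ be an order isomorphism, and let $\lambda\in\Com(F)$ and $\varphi\lambda$ be eligible. Then $\lambda\in\sigma(F)$ iff $\varphi\lambda\in\sigma(F')$.
\end{proposition}

\begin{proof}
We may assume that the argument sets $A$ and $A'$ are disjoint. Let $\rho$ and $\rho'$ be the maps from the previous proof for $\Gamma_F$ and $\Gamma_{F'}$. On labellings $(z,z')$ of $A\cup A'$ put
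\[
h(z,z')=(\Gamma_F(z),\ \varphi\rho z),\qquad
h'(z,z')=(\varphi^{-1}\rho'z',\ \Gamma_{F'}(z')).
\]
Both maps are monotone, and both have as fixed points the pairs $(x,\varphi x)$ with $x\in\Com(F)$. We can implement $h$ by adding to $F$ a circuit over $A$ whose last gates, of type (G1), are the members of $A'$. By Lemma~\ref{lem:circuit}, $h$ selects $(\lambda,\varphi\lambda)$ iff $\lambda\in\sigma(F)$. Symmetrically, $h'$ selects it iff $\varphi\lambda\in\sigma(F')$. Proposition~\ref{prop:fix} completes the proof.
\end{proof}

\subsection{Realizing Projections}

It remains to prove a converse of Lemma~\ref{lem:split}. We use Plotkin's idea \cite{Plo78} of presenting a coherent domain as a retract of a power of $\three$.

\begin{lemma}\label{lem:realize}
Let $\kappa$ be a projection on a domain $X$, and let $x\in X$. If $\sigma$ is not tolerant, assume that $x$ is maximal. Then there are an AF $F$, an uninfluenced set $U$, and isomorphisms $\alpha:X\to\Com(F)$ and $\beta:\kappa X\to\Com(\res FU)$ such that $\alpha(x)$ is eligible and $\alpha(y)|_U=\beta(\kappa y)$ for all $y\in X$.
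\end{lemma}

\begin{proof}
For a domain $Y$, define $\enc_Y:Y\to\three^Y$ as follows: $\enc_Y(y)(p)$ is $1$ if $p\le y$, it is $0$ if $p\not\sim y$, and it is $\hf$ otherwise. This is an order embedding. Codes of incompatible elements clash, and codes of maximal elements are two-valued. Hence $\dec_Y(z)=\bigvee\{y\mid\enc_Y(y)\sqsubseteq z\}$ is well defined and monotone, and $\dec_Y\enc_Y$ is the identity.

Let $B=\kappa X$. For $b\in B$ and $y\in X$ put
\[
[b,y]=b\vee\bigvee\{p\le y\mid\kappa p\le b\}.
\]
The join exists because each such $p$ is compatible with $b$ by (D4). The operation is monotone in both arguments, and we have $\kappa[b,y]=b$ and $[\kappa y,y]=y$. On labellings of the disjoint union of $B$ and $X$ define
\[
f(z_1,z_2)=\bigl(\enc_B(\dec_Bz_1),\ \enc_X[\dec_Bz_1,\dec_Xz_2]\bigr).
\]
The fixed points of the first component are the codes of elements of $B$. The fixed points of $f$ are the pairs $(\enc_B(\kappa y),\enc_X(y))$ with $y\in X$.

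If $x$ is maximal, then $\kappa x$ is maximal in $B$: any $b\ge\kappa x$ in $B$ is compatible with $x$, so $b\le x$ and $b=\kappa b\le\kappa x$. The fixed point belonging to $x$ is therefore eligible. Implement $f$ by an AF in which the circuits for the first block read only the first block. Let $U$ consist of this block and these circuits.
\end{proof}

Taking $\kappa$ to be the identity and using only gates of types (G1) and (G2), the construction shows that every domain is isomorphic to $\Com(F)$ for some AF $F$.

\begin{theorem}\label{thm:rules}
A semantics satisfies (P1)--(P4) iff it equals $\sigma_s$ or $\sigma_s\cap\stb$ for some selection rule $s$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:sufficient}. Given $\sigma$, let $x\in s(X)$ iff $\alpha(x)\in\sigma(F)$ for some framework $F$ and some isomorphism $\alpha:X\to\Com(F)$. By Proposition~\ref{prop:iso}, an eligible $\lambda\in\Com(F)$ is in $\sigma(F)$ iff it is in $s(\Com(F))$. So $\sigma=\sigma_s$ if $\sigma$ is tolerant, and $\sigma=\sigma_s\cap\stb$ otherwise. The empty framework shows that $s(X)=X$ for $|X|=1$. It remains to verify \eqref{eq:rule}.

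If $\sigma$ is not tolerant, then $s$ selects only maximal elements. If $\kappa x$ is maximal in $\kappa X$ and $x$ is maximal in its fibre, then $x$ is maximal. So in this case both sides of \eqref{eq:rule} are false for non-maximal $x$.

In all other cases we take $F$, $U$ and $\alpha$ from Lemma~\ref{lem:realize}. Put $\lambda=\alpha(x)$ and $\mu=\lambda|_U$. Obtain $F'$ by replacing $\res FU$ with $K_\mu$. Then $\Com(F')\cong\kappa^{-1}(\kappa x)$, and $x$ corresponds to the eligible labelling $\lambda'$ that extends $\lambda$ by $r\mapsto1$. The complete labelling of $K_\mu$ is selected, since $K_\mu$ is a circuit over the empty set. Restriction, and exchange in both directions, give
\[
\lambda\in\sigma(F)\iff\mu\in\sigma(\res FU)\text{ and }\lambda'\in\sigma(F').
\]
This is \eqref{eq:rule}.
\end{proof}

\section{Classifying Selection Rules}\label{sec:classify}

From now on we work with domains only. We borrow a term from algebra.

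\begin{definition}
A \emph{Serre class} is an isomorphism-closed class $\C$ of domains that contains the one-element domains and satisfies the following for every projection $\kappa$ on a domain $X$: we have $X\in\C$ iff $\kappa X\in\C$ and $\ker\kappa\in\C$.
\end{definition}

For a selection rule $s$, the class $\C_s=\{X\mid\bot\in s(X)\}$ is a Serre class, by \eqref{eq:rule} with $x=\bot$. In the other direction, put $s_\C(X)=\{x\mid\up x\in\C\}$. Let $s_\bot(X)=\{\bot\}$, and let $s_\top(X)$ consist of the greatest element of $X$, if there is one.

\begin{lemma}\label{lem:examples}
For every Serre class $\C$, each of $s_\C$, $s_\bot\cap s_\C$ and $s_\top$ is a selection rule.
\end{lemma}

\begin{proof}
Fix $\kappa$ and $x$. On $\up x$ define $\kappa'y=x\vee\kappa y$. Then $\kappa'y\le y$ and $\kappa\kappa'y=\kappa y$, and $\kappa'$ is idempotent and preserves joins. If $\kappa'y\sim\kappa'y'$, then $y\sim\kappa y'$ by (D4). Since $y\ge x$, this gives $y\sim\kappa'y'$. So $\kappa'$ is a projection. Its kernel is the set of elements above $x$ in the fibre of $x$. Its image is isomorphic to the set of elements above $\kappa x$ in $\kappa X$, via $\kappa$ with inverse $b\mapsto x\vee b$. Hence \eqref{eq:rule} holds for $s_\C$.

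Clearly $s_\bot$ is a selection rule, and so is the intersection of two selection rules.

If $x$ is greatest in $X$, then it is greatest in its fibre and $\kappa x$ is greatest in $\kappa X$. Conversely, assume the latter two conditions. Every $y$ is compatible with $\kappa x$ by (D4), and $y\vee\kappa x$ lies in the fibre of $x$. Thus $y\le x$, and \eqref{eq:rule} holds for $s_\top$.
\end{proof}

\subsection{Couplings}

The next lemma generalizes the two orders of evaluation in Example~\ref{ex:running}. A \emph{coupling} of domains $Y$ and $Z$ is a pair of maps $q:Y\to Z$ and $e:Z\to Y$ that preserve $\bot$ and existing joins, and that satisfy
\[
eqy\le y,\qquad qez\le z,\qquad qy\sim z\iff y\sim ez .
\]
Let $W=\{(y,z)\mid qy\le z,\ ez\le y\}$. We write $Z_y=\{z\mid(y,z)\in W\}$ and $Y_z=\{y\mid(y,z)\in W\}$.

\begin{lemma}\label{lem:coupling}
For every selection rule $s$, every coupling and every $(y,z)\in W$,
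\[
y\in s(Y)\text{ and }z\in s(Z_y)\iff z\in s(Z)\text{ and }y\in s(Y_z).
\]
\end{lemma}

\begin{proof}
The set $W$ contains $(\bot,\bot)$ and is closed under the joins that exist in $Y\times Z$, so it is a domain. The map $\kappa(y,z)=(y,qy)$ sends $W$ to itself, lies below the identity, is idempotent, and preserves joins. Let $(y,z)\in W$ and $y\sim y'$. Then $ez\sim y'$, so $z\sim qy'$, and thus $(y,z)\sim(y',qy')$. By (D4), $\kappa$ is a projection. Its image is isomorphic to $Y$, and its fibres to the domains $Z_y$. By \eqref{eq:rule}, the left-hand side says that $(y,z)\in s(W)$. By symmetry, so does the right-hand side.
\end{proof}

\begin{lemma}\label{lem:three}
Let $s$ be a selection rule and $\C=\C_s$. Write $V_2=\{\bot,+,-\}$. The following hold for every domain $Y$.
\begin{enumerate}
\item If $s(Y)$ contains an element other than $\bot$, then $1\in s(\two)$.
\item If $\two\in\C$, then $Y\in\C$.
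\item If $Y\in\C$ is not centreless, then $\two\in\C$.
\item If $1\in s(\two)$, then $s_\top(Y)\subseteq s(Y)$.
\item If $+\in s(V_2)$, then $s(Y)=s_\C(Y)$.
\item If $1\in s(\two)$ and $s(Y)\not\subseteq s_\top(Y)$, then $+\in s(V_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:coupling} to three couplings.

First take $Z=\two$, let $e$ be constant $\bot$, and let $qy=1$ iff $y\ne\bot$. For $y\neq\bot$ we have $Z_y=\{1\}$, so the point $(y,1)$ gives item~1. We have $Y_0=\{\bot\}$, so the point $(\bot,0)$ gives item~2.

Next let $c\neq\bot$ be central in $Y$. Take $Z=\two$, let $q$ be constant $0$, and let $e(1)=c$. We have $Z_\bot=\{0\}$, so the point $(\bot,0)$ gives item~3. If $c$ is greatest, then $Y_1=\{c\}$, so the point $(c,1)$ gives item~4. For $|Y|=1$, item~4 is trivial.

Finally let $c\in Y$ be arbitrary. Take $Z=V_2$ with $e(+)=c$ and $e(-)=\bot$. Let $qy=-$ if $y\not\sim c$, and $qy=\bot$ otherwise. By (D1), $q$ preserves joins. Both $eq$ and $qe$ are constant $\bot$. Each of $qy\not\sim z$ and $y\not\sim ez$ says that $z=+$ and $y\not\sim c$. So this is a coupling.

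We have $Z_c=V_2$ and $Y_+=\up c$. If $+\in s(V_2)$, the point $(c,+)$ shows that $c\in s(Y)$ iff $\up c\in\C$. This is item~5. For item~6, let $y\in s(Y)$ not be greatest, and choose $c\not\le y$. Then $Z_y$ is $\{-\}$ or $\{\bot,-\}$, and in both cases $-\in s(Z_y)$. The point $(y,-)$ gives $-\in s(V_2)$, and hence $+\in s(V_2)$ by symmetry.
\end{proof}

\begin{proposition}\label{prop:ruleslist}
The selection rules are exactly $s_\top$ and the rules $s_\C$ and $s_\bot\cap s_\C$ for Serre classes $\C$.
\end{proposition}

\begin{proof}
These are selection rules by Lemma~\ref{lem:examples}. Let $s$ be any selection rule, let $\C=\C_s$, and apply Lemma~\ref{lem:three}. If $1\notin s(\two)$, then $s=s_\bot\cap s_\C$ by item~1. If $+\in s(V_2)$, then $s=s_\C$ by item~5. In the remaining case $s=s_\top$ by items~4 and~6.
\end{proof}

\subsection{Prime Factors}

It remains to determine the Serre classes. They are defined through projections, but they also control arbitrary contractions.

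\begin{lemma}\label{lem:kernel}
Let $\C$ be a Serre class and $t$ a contraction on $X\in\C$. Then $\ker t\in\C$.
\end{lemma}

\begin{proof}
We factor $t$ through a coupling. Write $x\approx y$ if $tx\sim y$. This relation is reflexive and symmetric, and a \emph{clique} is a set of pairwise related elements. Call $I\subseteq X$ \emph{saturated} if it contains $\bot$, is closed under existing joins, and contains $x$ whenever $tx\le ty$ for some $y\in I$. Let $\sat J$ be the least saturated superset of $J$. For every $a\in X$, the sets $\{x\mid tx\le a\}$ and $\{x\mid x\approx a\}$ are saturated, the second by (D1).

Let $J$ be a clique. Using sets of the second kind, we see that every element of $\sat J$ is related to all of $J$. Using them again, it is related to all of $\sat J$. So $\sat J$ is a clique. It follows that the saturated cliques form a domain $Z$ under inclusion. Its least element is $\ker t$. Two members are compatible iff their union is a clique, and their join is then the saturation of the union.

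Put $qy=\sat\{y\}$ and $eI=\bigvee t(I)$. The join exists because $x\approx y$ implies $tx\sim ty$. For $y\sim y'$ we have $\sat\{y\vee y'\}=\sat\{y,y'\}$, so $q$ preserves joins. Sets of the first kind show that $e(\sat J)=\bigvee t(J)$ for every clique $J$. So $e$ preserves joins, and $eqy=ty\le y$. Both maps preserve the least element. Since $ttx\le tx$, we have $t(I)\subseteq I$. Hence $eI\in I$ and $qeI\subseteq I$. Finally, $qy\sim I$ iff $tx\sim y$ for all $x\in I$, which holds iff $y\sim eI$.

Thus $(q,e)$ is a coupling of $X$ and $Z$. The set $Z_\bot=e^{-1}(\bot)$ has one element, and $X_\bot=q^{-1}(\bot)=\ker t$. Lemma~\ref{lem:coupling}, applied to $s_\C$ at the point $(\bot,\bot)$, gives $\ker t\in\C$.
\end{proof}

\begin{proposition}\label{prop:generated}
Let $\C$ be a Serre class that does not contain all domains, and let $\Pp$ be the set of its primes. Then $\C=\gen$.
\end{proposition}

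\begin{proof}
Clearly $\gen\subseteq\C$. By items~2 and~3 of Lemma~\ref{lem:three}, applied to $s_\C$, all members of $\C$ are centreless. Let $X\in\C$ with $|X|>1$. Choose a projection $\kappa$ whose image $P$ has the least possible size greater than one. Then $P$ and $\ker\kappa$ are in $\C$, and $\ker\kappa\in\gen$ by induction on $|X|$. It suffices to show that $P$ is prime.

By (D4) and minimality, every projection on $P$ is the identity or constant. Let $t$ be a contraction on $P$. Its kernel is centreless by Lemma~\ref{lem:kernel}. If $ttx=\bot$, then $tx$ is central in $\ker t$ by (D3), so $tx=\bot$. Hence all powers $t^n$ with $n\ge1$ have the same kernel. These powers are contractions and decrease pointwise, so some $t^n$ is a projection. If $t^n$ is the identity, then so is $t$. Otherwise $\ker t=\ker t^n=P$.
\end{proof}

The converse follows the pattern of the Jordan--H\"older theorem.

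\begin{proposition}\label{prop:serre}
For every set $\Pp$ of primes, $\gen$ is a Serre class, and its primes are exactly those in $\Pp$.
\end{proposition}

\begin{proof}
The only non-constant projection on a prime is the identity, which gives the second claim. Also, all members of $\gen$ are centreless. Indeed, a projection with prime image sends central elements to $\bot$. So they are central in its kernel, and induction applies.

Let $\kappa$ be a projection on $X$ with kernel $K$. Assume first that $\kappa X$ and $K$ are in $\gen$. We show $X\in\gen$ by induction on $|\kappa X|$. If $|\kappa X|=1$, then $X=K$. Otherwise, let $\pi$ be a projection on $\kappa X$ with image in $\Pp$ and kernel $L\in\gen$. The projection $\pi\kappa$ has the same image, and its kernel is $\kappa^{-1}(L)$. On this kernel, $\kappa$ has image $L$ and kernel $K$. By induction $\kappa^{-1}(L)\in\gen$, and so $X\in\gen$.

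Now assume $X\in\gen$. We show that $\kappa X$ and $K$ are in $\gen$ by induction on $|X|$, the case $|X|=1$ being trivial. Let $\pi$ be a projection on $X$ with image $P\in\Pp$ and kernel $L\in\gen$. The induction hypothesis for $\kappa|_L$ gives
\[
\kappa L\in\gen\qquad\text{and}\qquad K\cap L\in\gen .
\]
For $x,y\in P$ we have
\[
\pi\kappa x\sim y\iff\kappa x\sim y\iff x\sim\kappa y\iff x\sim\pi\kappa y .
\]
So $\pi\kappa|_P$ is a contraction on the prime $P$, and there are two cases.

(1) It is the identity. For $x\in P$ we get $x=\pi\kappa x\le\kappa x\le x$, so $P\subseteq\kappa X$. Thus $\pi$ restricts to $\kappa X$, with image $P$ and kernel $\kappa X\cap L=\kappa L$. This shows $\kappa X\in\gen$. For $k\in K$ we have $\pi k=\kappa\pi k\le\kappa k=\bot$. So $K=K\cap L\in\gen$.

(2) It is constant $\bot$. For $x\in P$, the element $\kappa x$ lies in $L$ and below $x$. By (D3) for $\pi$, it is central in $L$, so $\kappa x=\bot$. Thus $P\subseteq K$, and $\pi$ restricts to $K$ with image $P$ and kernel $K\cap L$. This shows $K\in\gen$. For $x\in X$, the element $\pi\kappa x$ lies in $P$ and below $\kappa x$. By (D3) for $\kappa$, it is central in $P$, so $\pi\kappa x=\bot$. Hence $\kappa X\subseteq L$ and $\kappa X=\kappa L\in\gen$.
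\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:generated} and~\ref{prop:serre}, the Serre classes are the class of all domains and the classes $\gen$. By Proposition~\ref{prop:ruleslist}, the semantics $\sigma_s$ are therefore $\com$, $\pref_\Pp$, $\grd$, $\grd\cap\pref_\Pp$ and $\upr$. Since $\stb\subseteq\pref_\Pp$, their intersections with $\stb$ are $\stb$, $\grd\cap\stb$ and $\upr\cap\stb$. Theorem~\ref{thm:rules} gives the first claim.

The semantics in item~1 are universally defined. Those in items~2 and~3 are not, as a self-attacking argument, $M$ and $M'$ show. Together with Lemma~\ref{lem:universal}, this gives the second claim.

Finally, for a prime $P$, take an AF $F$ with $\Com(F)\cong P$. Its grounded extension is in $\pref_\Pp(F)$ iff $P\in\Pp$. So $\pref_\Pp$ determines $\Pp$.
\end{proof}

By Example~\ref{ex:primes} there are infinitely many primes. Hence there are continuum many semantics $\pref_\Pp$.

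\section{Consequences}\label{sec:consequences}

We first single out Dung's semantics. The following holds for AFs and for SETAFs.

\begin{corollary}\label{cor:dung}
Let $\sigma$ be universally defined and satisfy (P1)--(P3).
\begin{enumerate}
\item $\sigma$ is I-maximal iff $\sigma\in\{\grd,\pref\}$.
\item $\sigma$ always yields exactly one extension iff $\sigma=\grd$.
\item $\sigma(F)$ always has a least element iff $\sigma\in\{\grd,\com\}$.
\end{enumerate}
Moreover, $\stb$ is the only semantics that satisfies (P1)--(P4) and naivety and has an extension on $a\leftrightarrow b$.
\end{corollary}

\begin{proof}
If $P\in\Pp$ and $\Com(F)\cong P$, then $\pref_\Pp(F)$ contains the least and all maximal complete labellings. So $\pref_\Pp$ is not I-maximal for $\Pp\neq\emptyset$, and neither is $\com$. This proves item~1, and item~2 follows.

For item~3 consider $F_1$ from Example~\ref{ex:running}. The uninfluenced set $\{a,b\}$ yields a projection with kernel $\{\emptyset,\{d\}\}\cong\two$. Hence $\Com(F_1)\notin\gen$, so $\emptyset\notin\pref_\Pp(F_1)$. As $\{a,c\}$ and $\{b,d\}$ are preferred, $\pref_\Pp(F_1)$ has no least element.

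For the last claim, every $\sigma_s$ selects $\emptyset$ on the directed cycle of length three, which violates naivety. Of the three remaining semantics, only $\stb$ has an extension on $M$.
\end{proof}

This answers the question from the introduction. Semi-stable semantics refines preferred semantics, while ideal and eager semantics choose a single extension that can be larger than the grounded one. By Corollary~\ref{cor:dung}, no universally defined semantics with (P1) and (P3) can do either of these things and remain SCC-recursive.

Dvo\v{r}\'ak et al.\ establish modularization and SCC-recursiveness separately, for the standard generalizations of Dung's semantics to SETAFs. Under the remaining principles, the first property follows from the second, and the generalizations are forced.

\begin{corollary}
Every semantics with (P1)--(P4) satisfies modularization. Every AF semantics with (P1)--(P4) is the restriction of exactly one SETAF semantics with (P1)--(P4).
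\end{corollary}

\begin{proof}
For $\com$, modularization is \eqref{eq:reduct}. The same bijection identifies $\up E'$ in $\com(F^E)$ with $\up(E\cup E')$ in $\com(F)$, which settles $\pref_\Pp$. For every other semantics in Theorem~\ref{thm:main}, $E\in\sigma(F)$ and $E'\in\sigma(F^E)$ force $E'=\emptyset$, again by \eqref{eq:reduct}.

A generalization to SETAFs exists because Theorem~\ref{thm:main} gives the same list for both classes. For uniqueness, a SETAF semantics with (P1)--(P4) is determined by whether it is tolerant and by the rule $s$ from the proof of Theorem~\ref{thm:rules}. By Lemma~\ref{lem:realize} and Proposition~\ref{prop:iso}, both can be read off from its values on AFs.
\end{proof}

Finally, the classification yields a characterization by computational cost.

\begin{corollary}
Assume $\mathsf{NP}\ne\mathsf{RP}$. Among the universally defined semantics with (P1)--(P3), extensions can be verified in polynomial time exactly for $\grd$ and $\com$.
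\end{corollary}

\begin{proof}
For $\grd$ and $\com$ it suffices to iterate or evaluate $\Gamma_F$. For $\pref_\Pp$ we use the standard reduction going back to \cite{DT96}. Take a CNF formula with at least one variable and no empty clause, and add the clause $x\vee\neg x$ for each variable $x$. Build an AF whose arguments are the literals, the clauses, and two more arguments $y$ and $z$. Complementary literals attack each other, and each literal attacks the clauses containing it. Each clause attacks $y$, and $y$ attacks $z$. The argument $z$ attacks itself and all literals.

In a complete labelling, $z$ cannot have label $1$. If it has label $\hf$, then all arguments do. If it has label $0$, then $y$ has label $1$ and the literals describe a model, and every model arises exactly once in this way. So the complete labellings form the domain $V_n$, where $n$ is the number of models. Hence $\emptyset$ is a $\pref_\Pp$-extension if $n=0$, but not if $n=1$. By the theorem of Valiant and Vazirani \cite{VV86}, a polynomial-time algorithm that separates formulas with no model from those with exactly one implies $\mathsf{NP}=\mathsf{RP}$.
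\end{proof}

\section{Conclusion}

We determined all semantics for finite AFs and SETAFs that select complete extensions, are SCC-recursive, ignore idle attacks, and satisfy sink directionality. Apart from degenerate cases, they are Dung's four semantics and the semantics $\pref_\Pp$, which may leave certain dilemmas unresolved. Under these principles, the only freedom in choosing the base function of a universally defined semantics other than $\grd$ and $\com$ is the choice of a set of primes.

The closest earlier work proves or refutes SCC-recursiveness \cite{BGG05,DKUW22,DKUW24} or decomposability \cite{BBCGTV14} for given semantics. We are not aware of an earlier converse. Auxiliary arguments were used by Dyrkolbotn \cite{Dyr14} to realize prescribed sets of labellings. Semantics defined by a condition on the reduct appear in Thimm's vacuous reduct scheme \cite{Thi23}. Corollary~\ref{cor:dung} has a relative in game theory, where consistency under reduced games and existence together rule out proper refinements of Nash equilibrium \cite{NPRV96}.

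Principles (P1) and (P3) refer to complete labellings. Our theorem therefore explains how Dung's semantics select among these labellings, and it takes the notion of defense as given. It does not cover \textit{cf2} \cite{BGG05} or semantics based on weak admissibility \cite{BBU20}. A natural next step is to find the right notion of an idle attack for those families. Infinite frameworks are another direction, since our circuits and our inductions both rely on finiteness.

\end{document}
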